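# On the Complexity of the Problems Solved by Newton's Method and the Newton Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the computational complexity of solving a smooth nonlinear system under the hypotheses that make the damped Newton method converge globally. The tolerance and all constants are written in binary. If the Jacobian is nonsingular on a compact level set of the residual, the problem is complete for the class PLS ∩ PPADS. It remains so for two equations in two unknowns, and for explicitly given quadratic systems in many unknowns. If the Jacobian has a bounded inverse on the whole space, the problem is complete for the promise version of the class Unique End of Potential Line. We then show that computing an approximate Karush-Kuhn-Tucker point, under a quantitative form of the hypotheses of El-Bakry, Tapia, Tsuchiya, and Zhang, is complete for PLS ∩ PPADS. Hardness holds for quadratically constrained quadratic programs that satisfy all of their local and global assumptions.

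**Keywords:** Newton's method, interior-point methods, nonlinear programming, global convergence, total search problems, Hadamard's theorem.

## 1 Introduction

El-Bakry, Tapia, Tsuchiya, and Zhang (Ref. 1) extended the primal-dual method of Kojima, Mizuno, and Yoshise (Ref. 2) from linear to nonlinear programming. They argued that it is best understood as Newton's method for a system of equations. Accordingly, their merit function is the squared residual, and their global theory rests on the nonsingularity of a Jacobian on part of a level set of that residual. They recovered global and quadratic convergence. The method for linear programming is also polynomial, and one may ask what becomes of that property under their hypotheses.

The same question arises for any system $F(x)=0$. Two classical hypotheses make the damped Newton method converge (see Ortega and Rheinboldt (Ref. 3)). One is that $F'$ be nonsingular on a compact level set of $\|F\|$. The other, due to Hadamard, is that $F'(x)^{-1}$ be bounded on the whole space. Known iteration bounds, such as those of Polyak and Tremba (Ref. 4), are polynomial in the *values* of the constants involved. Polynomiality in the sense of linear programming asks for dependence on their *logarithms*.

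Our objective is to identify exactly how hard these problems are, for any algorithm. We prove three results.

1. Under the level-set hypothesis, finding an approximate zero is complete for PLS ∩ PPADS. This holds in dimension two for maps given by a program, and in general dimension for quadratic maps given by their coefficients.
2. Under Hadamard's hypothesis, the problem is complete for PromiseUEOPL. Thus inverting a smooth diffeomorphism with exponentially bounded constants is exactly as hard as finding the end of a single path along which a potential increases.
3. Under a quantitative form of the hypotheses of Ref. 1, finding an approximate KKT point is complete for PLS ∩ PPADS. With an added injectivity hypothesis it is complete for PromiseUEOPL.

The closest earlier work is that of Fearnley, Goldberg, Hollender, and Savani. They showed that the problem solved by gradient descent on a box is complete for CLS = PLS ∩ PPAD (Ref. 7), even for quadratic objectives (Ref. 8). Göös et al. (Ref. 9) characterized PLS ∩ PPADS by a problem on graphs given by circuits. We know of no earlier complete problem for that class whose instances contain no circuit. Fearnley, Gordon, Mehta, and Savani (Ref. 11) introduced UEOPL and its promise version. They placed the P-matrix linear complementarity problem and simple stochastic games there, and proved a discrete contraction problem complete.

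One has UEOPL ⊆ CLS ⊆ PLS ∩ PPADS, and both inclusions are strict relative to oracles (Ref. 10). Hence the two hypotheses for Newton's method lie on opposite sides of gradient descent. Even the single-path problem is intractable under cryptographic assumptions (Refs. 12 and 13).

Other negative results are of a different kind. Wächter and Biegler (Ref. 5) showed that interior-point methods can fail when hypotheses like those of Ref. 1 do not hold. Yudin and Gasnikov (Ref. 6) give oracle lower bounds for methods of Gauss-Newton type.

Section 2 formulates the problems. Section 3 proves the upper bounds, using the Newton path of Smale (Ref. 14) and piecewise linear approximation in the manner of Eaves and Scarf (Ref. 15). Section 4 gives the planar construction. Embedding paths in a vector field goes back to Hirsch, Papadimitriou, and Vavasis (Ref. 16); see also Chen and Deng (Ref. 17). Section 5 constructs the diffeomorphisms. Its recursion is modeled on Bennett's reversible simulation (Ref. 18), which was applied to path problems in Refs. 11–13. The new point is that the whole simulation can be folded into a diffeomorphism whose evaluation follows only one branch of the recursion. Section 6 treats quadratic systems, Section 7 treats nonlinear programming, and Section 8 contains concluding remarks.

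## 2 Formulation of the Problems

Norms are Euclidean unless marked otherwise, and $\sigma(M)$ is the least singular value of $M$. We write $e$ for the vector of ones and $e_1$ for the first unit vector. A quantity is *moderate* if it is at most $2^{\mathrm{poly}(\text{input length})}$ for a fixed polynomial. All reductions run in polynomial time.

### 2.1 Nonlinear systems

An instance of NEWTON consists of a box $D\subset\mathbf R^n$ with integer corners, a map $F:D\to\mathbf R^n$, a rational point $x_0\in D$, a rational $\epsilon>0$, and an integer $K$. The Jacobian $F'$ is bounded by $K$ and is $K$-Lipschitz on $D$.

The map is given by a program that returns $F(x)$ to within $2^{-j}$. Its running time is bounded by a fixed polynomial in $j$ and the lengths of the program and of $x$. Any polynomial large enough for the programs constructed below will do. In a *quadratic* instance, $F$ has degree at most two and is given by its rational coefficients, from which $K$ is computed.

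Let

$$\mathcal L=\{x\in D:\ \|F(x)\|\le\|F(x_0)\|\}.$$

The task is to find $x\in\mathcal L$ with

$$\min\{\|F(x)\|,\ \sigma(F'(x)),\ \operatorname{dist}(x,\partial D)\}\le\epsilon. \tag{1}$$

These are the three ways in which a damped Newton iteration can end: it succeeds, it meets a singularity, or it reaches the boundary. We consider the following hypotheses.

**(R)** (Regular level set) On $\mathcal L$ we have $\sigma(F')>\epsilon$ and $\operatorname{dist}(\cdot,\partial D)>\epsilon$.

**(U)** (Uniqueness) Condition (R) holds, and $F$ has exactly one zero in $D$.

**(H)** (Hadamard) Condition (R) holds, and $F$ extends to a $C^1$ map on $\mathbf R^n$ with $\sigma(F')>\epsilon$ everywhere.

Under (R), the task is to find an approximate zero.

We use the standard fact that a proper local homeomorphism from a nonempty space into a convex set takes every value the same finite, positive number of times. Under (R) this applies to $F$ as a map from $\mathcal L$ to the closed ball of radius $\|F(x_0)\|$. So (R) implies that a zero exists, and (U) implies that $F$ is injective on $\mathcal L$. Hadamard's theorem states that a $C^1$ map of $\mathbf R^n$ with bounded inverse Jacobian is a diffeomorphism (Ref. 3). Hence (H) implies (U).

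### 2.2 Path problems

An instance of SINK consists of Boolean circuits $S,P:\{0,\dots,N-1\}\to\{0,\dots,N-1\}$ and $V:\{0,\dots,N-1\}\to\{0,\dots,T\}$, where $N$ and $T$ are powers of two. There is an edge $a\to b$ when $S(a)=b$, $P(b)=a$, and $V(b)>V(a)$. The edges form disjoint paths. Given the first vertex $a_0$ of one path, one must find the last vertex of some path. Isolated vertices do not count as paths.

This is the Sink-of-Potential-Line problem, which is complete for PLS ∩ PPADS (Ref. 9). The class PromiseUEOPL consists of the promise problems that reduce to SINK with the promise that there is only one path (Ref. 11).

**Theorem 2.1** *NEWTON reduces to SINK. Conversely, SINK reduces to the instances of NEWTON that satisfy (R) and have $n=2$, and also to the quadratic instances that satisfy (R). In particular, quadratic NEWTON, which involves no promise, is complete for PLS ∩ PPADS.*

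**Theorem 2.2** *Each of the following is complete for PromiseUEOPL: NEWTON under (H), NEWTON under (U), and quadratic NEWTON under (U).*

The proofs occupy Sections 3–6.

### 2.3 Encoding maps

Given an instance of SINK and $0\le j\le T$, let $A_j$ contain one vertex from each path: its last vertex with $V\le j$, or its first vertex if there is none. Then $A_0$ is the set of first vertices and $A_T$ is the set of answers. Membership in $A_j$ is decided by inspecting a vertex and its neighbors. The natural bijection $S_j:A_j\to A_{j+1}$ either fixes a vertex or advances it by one edge. So $S_j$ and $S_j^{-1}$ are computable in polynomial time.

Let $\Gamma\ge1$ be an integer, counted as part of the input. A $C^3$ map $E:\mathbf R^n\to\mathbf R^n$ *encodes the instance up to level* $\Gamma$ if the following hold for a known moderate integer $K$.

**E1:** $E$ can be evaluated to any precision in polynomial time, and its derivatives of orders one to three at $x$ are bounded by $K(1+\|x\|)$.

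**E2:** $E(x_0)=e_1$ for a known rational point $x_0$.

**E3:** If $\|E(x)\|_\infty\le\Gamma$, then $\|x\|\le K$ and $\|E'(x)^{-1}\|\le K$.

**E4:** If $\|E(x)\|\le1/K$, then the integer nearest to the second coordinate of $x$ belongs to $A_T$.

By E1 and finite differences, $E'$ and $E''$ can also be evaluated in polynomial time. An encoding map gives the instance

$$F=E,\qquad D=[-K-1,K+1]^n,\qquad \epsilon=1/(2K), \tag{2}$$

whose smoothness constant is moderate. This instance satisfies (R), and each of its solutions solves SINK.

Finally, fix the $C^4$ step function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'(t)=630\,t^4(1-t)^4$ in between. Note that $\chi(1/2)=1/2$.

## 3 Following the Newton Path

Put $r=F(x_0)$. We may assume that $\|r\|>\epsilon$, and that $K$ is a power of two with $K\ge\max(8,n,1/\epsilon,\|r\|)$. Let $\eta=K^{-13}$, and let

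$$\Sigma=\{x\in\mathcal L:\ \|F(x)-\lambda r\|\le2\eta\ \text{ for some }\lambda\text{ with }\epsilon/(4\|r\|)\le\lambda\le1\}.$$

Call $x$ a *breakdown point* if $\sigma(F'(x))<1/K$ or $\operatorname{dist}(x,\partial D)<1/K$.

**Proposition 3.1** *The problem of finding a point of $\Sigma$ that is a breakdown point or satisfies $\|F(x)\|\le\epsilon$ reduces to SINK. If $\Sigma$ contains no breakdown point and $F$ is injective on $\Sigma$, then the resulting graph has a single path.*

**Proof:** Points on the Newton path need unique finite names, so we first replace $F$ by a piecewise linear map. Let $h=K^{-16}$. Evaluate $F$ with error at most $h^2$ on the grid $h\mathbf Z^n\cap D$, and let $\hat F$ interpolate these values on the standard Freudenthal triangulation. The map $\hat F$ can be evaluated exactly in polynomial time.

On each simplex, the columns of the matrix of $\hat F$ are difference quotients along edges. Each differs from the corresponding column of $F'$, anywhere in that simplex, by at most $K\sqrt n\,h+2h$. Hence

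$$\|\hat F-F\|\le\eta,\qquad\|\hat F'-F'\|\le\eta\quad\text{on every simplex.} \tag{3}$$

Let $A(x)$ be the matrix of $\hat F$ on a simplex containing $x$, chosen by a fixed rule. Call $x$ *good* if $\sigma(A(x))\ge1/(2K)$ and $\operatorname{dist}(x,\partial D)\ge1/K$. This can be tested exactly. By (3), a point that is not good is a breakdown point.

Let $x$ be good and put $\rho=1/(8K^2)$. On the ball of radius $\rho$ about $x$, the map $\xi\mapsto\hat F(\xi)-A(x)\xi$ has Lipschitz constant at most $K\rho+2\eta\le1/(4K)$. So for any $b$ the map

$$\xi\mapsto\xi-A(x)^{-1}(\hat F(\xi)-b) \tag{4}$$

has Lipschitz constant at most $1/2$ there. If $\|b-\hat F(x)\|\le2K^{-6}$, then $\hat F(\xi)=b$ has exactly one solution in the ball, and it lies within $8K^{-5}\le\rho/8$ of $x$. The same statement holds with $F$ in place of $\hat F$.

For rational $b$, the solution of $\hat F(\xi)=b$ satisfies a nonsingular rational linear system, so it has polynomial length. We compute it exactly by iterating (4) with rounding and then applying continued fractions (Ref. 20).

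Now let $b_j=(1-jK^{-7})\hat F(x_0)$, and let $J$ be the least $j$ with $\|b_j\|\le\epsilon/2$. Consecutive $b_j$ differ by at most $2K^{-6}$. For $1\le j\le J$ we have

$$\epsilon/4+\eta\le\|b_j\|\le\|r\|-\eta .$$

So for these $j$, all solutions of $\hat F=b_j$ and of $F=b_j$ lie in $\Sigma$.

If $x_0$ is not good, return it. Otherwise take as vertices the pair $(0,x_0)$ and all pairs $(j,x)$ with $1\le j\le J$, $x$ good, and $\hat F(x)=b_j$. They have polynomial length, and all other bit strings are made isolated. Join $(j,x)$ to $(j+1,x')$ when $\|x-x'\|\le\rho$, and use $j$ as the potential. By the preceding paragraphs, each vertex has at most one successor and one predecessor, and both are computable.

Consider a vertex $(j,x)$ without a successor. If $j=J$, then $\|F(x)\|\le\epsilon$. If $j<J$, then the nearby solution of $\hat F=b_{j+1}$ is not good, so it is a breakdown point in $\Sigma$. This proves the first assertion, including the case in which $(0,x_0)$ has no successor.

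Under the additional hypotheses, the path from $(0,x_0)$ reaches level $J$. Let $(j,x)$ and $(j,x')$ be vertices with $j\ge1$. Each of $x$ and $x'$ is within $\rho/8$ of a solution of $F=b_j$. These solutions coincide by injectivity. Thus $\|x-x'\|\le\rho$, and local uniqueness gives $x=x'$. So every vertex lies on the one path. □

Since $\Sigma\subset\mathcal L$ and $1/K\le\epsilon$, this proves the upper bounds in Theorems 2.1 and 2.2.

## 4 Two Equations in Two Unknowns

We represent each path by a token moving on the real line. A phase function makes one full turn across each token. Tokens may pass through one another, because a sum of increasing phases is still increasing.

**Proposition 4.1** *For every instance of SINK and every $\Gamma$, one can construct in polynomial time a map $E:\mathbf R^2\to\mathbf R^2$ that encodes the instance up to level $\Gamma$.*

**Proof:** There is one token for each path. For $t\le0$ the tokens rest at the points of $A_0$.

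Divide $[0,TN]$ into unit intervals $[i,i+1]$, and write $i=jN+a$ with $0\le a<N$. If $a\in A_j$, then during this interval the token of the path through $a$ has position

$$a+\chi(t-i)\,(S_j(a)-a),$$

and the other tokens rest. If $a\notin A_j$, all tokens rest. For $t\ge TN$ the tokens rest at the points of $A_T$.

Let $\gamma_\nu(t)$ be the position of token $\nu$, and set

$$\Theta(t,y)=\sum_\nu\chi\bigl(y-\gamma_\nu(t)+\tfrac12\bigr).$$

A term of this sum is an integer unless $|y-\gamma_\nu(t)|<1/2$. Let $c$ be the integer nearest to $y$. During the interval with index $jN+a$, at most three tokens can be that close to $y$:

- the moving token;
- a token resting at $c$, if $c\in A_j$ and $c>a$;
- a token resting at $c$, if $c\in A_{j+1}$ and $S_j^{-1}(c)<a$.

Hence $\Theta$ can be evaluated modulo 1 in polynomial time, although the sum may have exponentially many terms.

Let $\psi(\xi)=\int_0^\xi\chi(2-|s|)\,ds$. This function is nondecreasing, is bounded by 2 in absolute value, and equals $\xi$ on $[-1,1]$. Put $T'=2TN$ and

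$$\alpha(t)=2\Gamma\,\psi\Bigl(\frac{1-t/T'}{2\Gamma}\Bigr),\qquad 
E(t,y)=\begin{pmatrix}\alpha(t)-8\Gamma(1+\cos2\pi\Theta)\\ 8\Gamma\sin2\pi\Theta\end{pmatrix}.$$

Property E1 is clear. Since $\Theta(0,a_0)\equiv1/2$ modulo 1, we have $E(0,a_0)=e_1$, which is E2.

Suppose that $\|E(t,y)\|_\infty\le\Gamma$. Then $|\sin2\pi\Theta|\le1/8$. Also $|\alpha|\le4\Gamma$ gives $1+\cos2\pi\Theta\le5/8$. Thus $\cos2\pi\Theta\le-3/8$, and so $1+\cos2\pi\Theta\le\sin^22\pi\Theta$. It follows that

$$|\alpha(t)|\le|E_1|+|E_2|/8<2\Gamma. \tag{5}$$

Therefore $\alpha=1-t/T'$ near $t$, and $|t|$ is moderate.

Since the cosine is negative, $\Theta$ is at distance at least $1/4$ from the integers. So one of its at most three nonintegral terms lies in $[1/12,11/12]$. Every term is nondecreasing in $y$. Hence $\partial_y\Theta$ is bounded below by a positive absolute constant. Moreover $y$ is within $1/2$ of a token, so $|y|\le N$. Direct calculation gives

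$$\det E'=16\pi\Gamma\,\alpha'(t)\cos(2\pi\Theta)\,\partial_y\Theta .$$

Its reciprocal is moderate, and E3 follows.

Finally, suppose that $\|E\|\le1/4$. Then (5) gives $t\ge T'/2=TN$. Since $\Theta$ is not an integer, $y$ is at distance less than $1/2$ from a point of $A_T$. This gives E4. □

Together with (2), this proves the planar part of Theorem 2.1.

## 5 Inverting a Diffeomorphism

The map of Section 4 is singular on most of the plane. Hadamard's hypothesis allows no singular point, and a different construction is needed.

Assume that there is a single path. Write $A_j=\{a_j\}$ and $T=2^k$. We can test whether a given integer equals $a_j$, and we can compute $a_{j+1}$ from $a_j$.

Each step of the recursion below doubles the length of the path covered and adds one variable, which stores the midpoint. To find the zero of the new map, one first finds the midpoint and then proceeds from it. To evaluate the map, one needs the midpoint only at arguments from which it can be read off.

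**Lemma 5.1** *Let $r_\ell=2^{-\ell-2}$. For each dyadic interval $I=[j,j+2^\ell]\subset[0,T]$ there is a family of maps $H^I_t:\mathbf R^{\ell+1}\to\mathbf R^{\ell+1}$, $t\in\mathbf R$, jointly $C^4$ in $t$ and the argument, with the following properties.*

1. *Each $H^I_t$ is a diffeomorphism with Jacobian determinant 1, and is the identity for $t\le0$.*
2. *If $t\ge1$ and $\|H^I_t(w)\|_\infty<r_\ell$, then $|w_1-a_{j+2^\ell}|<1/4$.*
3. *As functions of $(t,w)$, the derivatives of orders one to three of $H^I_t(w)$, and the first derivatives of $(H^I_t)^{-1}(w)$, have a uniform moderate bound.*
4. *Given $I$ and $a_j$, one can evaluate $H^I_t(w)$ to any precision in polynomial time.*

**Proof:** For $\ell=0$ take $H^I_t(w)=w-\chi(t)a_{j+1}$.

Let $\ell\ge1$. Let $m$ be the midpoint of $I$, and let $I'$ and $I''$ be its left and right halves. Write the argument as $(w,u)\in\mathbf R^\ell\times\mathbf R$, and put

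$$\beta(w)=\prod_{i=1}^\ell\chi\bigl(2-|w_i|/r_\ell\bigr),\qquad 
\zeta=\chi(3t-2)\,\chi\bigl(2-4|u-a_m|\bigr).$$

Thus $\beta(w)=1$ when $\|w\|_\infty\le r_\ell$, and $\beta(w)=0$ when $\|w\|_\infty\ge r_{\ell-1}$. Also $\zeta=0$ when $|u-a_m|\ge1/2$. Let

$$q=\chi(3t)-2\zeta,\qquad p=2\zeta-1 .$$

Define $H^I_t(w,u)=(\bar w,\bar u)$ by

$$\bar w=H^{I'}_q(w)+H^{I''}_p(w)-w, \tag{6}$$

$$\bar u=u-\chi(3t-1)\,\beta(\bar w)\,a_m . \tag{7}$$

These formulas are jointly $C^4$. If $\zeta\le1/2$ then $p\le0$, and if $\zeta\ge1/2$ then $q\le0$. So (6) says that

$$\bar w=H^{I'}_q(w)\ \text{ if }\zeta\le\tfrac12,\qquad \bar w=H^{I''}_p(w)\ \text{ if }\zeta\ge\tfrac12. \tag{8}$$

*Proof of 1.* The numbers $p$ and $q$ do not depend on $w$. By (8) and induction, $(w,u)\mapsto(\bar w,u)$ is a diffeomorphism with determinant 1. The map $(\bar w,u)\mapsto(\bar w,\bar u)$ is a shear. Both are the identity for $t\le0$.

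*Proof of 2.* Let $t\ge1$ and $\|(\bar w,\bar u)\|_\infty<r_\ell$. Then $\beta(\bar w)=1$, so (7) gives $|u-a_m|<1/4$. Thus $\zeta=1$ and $\bar w=H^{I''}_1(w)$. Now apply property 2 to $I''$.

*Proof of 3.* Let $M_{i,\ell}\ge1$ bound the derivatives of order $i$ for intervals of length $2^\ell$. The two recursive terms in (6) are added, not composed. So the chain rule gives, with one moderate constant $B$,

$$M_{1,\ell}\le BM_{1,\ell-1},\qquad M_{2,\ell}\le B\bigl(M_{2,\ell-1}+M_{1,\ell-1}^2\bigr),$$

$$M_{3,\ell}\le B\bigl(M_{3,\ell-1}+M_{1,\ell-1}M_{2,\ell-1}+M_{1,\ell-1}^3\bigr).$$

Each recurrence is linear in its highest-order term, and there are at most $k$ levels. Hence all three bounds are moderate.

The inverse map is given by

$$u=\bar u+\chi(3t-1)\beta(\bar w)a_m,\qquad w=(H^{I'}_q)^{-1}(\bar w)+(H^{I''}_p)^{-1}(\bar w)-\bar w .$$

Its first derivatives satisfy a recurrence of the same form as $M_{1,\ell}$.

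*Proof of 4.* Write $[\cdot]$ for the nearest integer, and test whether $[u]=a_m$.

If the test succeeds, we know both $a_j$ and $a_m$. We compute $\zeta$, make the one recursive call indicated by (8), and apply (7).

If the test fails, then $|u-a_m|\ge1/2$ and $\zeta=0$. One recursive call, using $a_j$, gives $\bar w=H^{I'}_{\chi(3t)}(w)$. Suppose that the coefficient of $a_m$ in (7) is nonzero. Then $t>1/3$, so $\chi(3t)=1$, and also $\|\bar w\|_\infty<r_{\ell-1}$. Property 2 for $I'$ gives $[w_1]=a_m$. Therefore, whenever the test fails,

$$\bar u=u-\chi(3t-1)\,\beta(\bar w)\,[w_1],$$

and this can be computed.

In both cases there is one recursive call. By property 3, rounding errors grow by a moderate factor per level, so polynomial working precision suffices. □

**Proposition 5.1** *For every instance of SINK with a single path and every $\Gamma$, one can construct in polynomial time a diffeomorphism $E$ of $\mathbf R^{k+2}$ that encodes the instance up to level $\Gamma$. Its Jacobian determinant is constant, and $\|E'(x)^{-1}\|\le K$ for all $x$.*

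**Proof:** Put

$$E(t,w)=\bigl(1-t/2,\ \ H^{[0,T]}_t(w)/r_k\bigr).$$

Then $E(0)=e_1$. By Lemma 5.1, $E$ satisfies E1 and is a diffeomorphism with constant determinant, and its inverse has a moderate Lipschitz constant. This gives E3.

If $\|E(t,w)\|\le1/4$, then $t\ge3/2$ and $\|H^{[0,T]}_t(w)\|_\infty<r_k$. Hence $[w_1]=a_T$, which gives E4. □

For this map the instance (2) satisfies (H). This proves Theorem 2.2, except for its quadratic part.

**Remark** In Propositions 4.1 and 5.1, property E4 holds with $1/4$ in place of $1/K$. So it is already hard to reduce the initial residual by a factor of four.

## 6 Systems of Quadratic Equations

We approximate an encoding map by a short polynomial computation and introduce an auxiliary variable for each operation. A *straight-line program* is a sequence of gates $+,-,\times$ acting on the inputs, rational constants, and earlier gates.

Shifted copies are a standard remedy for unreliable digit extraction (Ref. 19). Here we must control derivatives as well as values.

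**Lemma 6.1** *Let $E$ satisfy E1, with $n\ge2$, and let $R$ and $1/\theta$ be moderate positive integers. One can construct in polynomial time a straight-line program whose gate values are moderate on $[-R,R]^n$ and whose output $\tilde E$ satisfies there*

$$\|\tilde E-E\|\le\theta,\qquad\|\tilde E'-E'\|\le\theta .$$

**Proof:** After an affine change of variables, the cube is $[1/8,1/4]^n$. The estimates on values below hold on the larger cube $[1/9,1/3]^n$. Let $L$ be a large integer, and put

$$h=2^{-L},\qquad\eta=2^{-2^L},\qquad\gamma=1/(4n+4).$$

The letter $c$ denotes moderate quantities that do not depend on $L$. The letter $B$ denotes quantities that are moderate when $L$ is added to the input length.

All gate values below are at most $B$. By induction on the gates, so are their first and second derivatives. A difference quotient of length $\sqrt\eta$ then gives the following fact.

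> (∗) If a gate differs from an affine function by at most $B\eta$ on a ball of radius $\sqrt\eta$, then their gradients at its center differ by at most $B\sqrt\eta$.

*Thresholds.* Let $\nu(\xi)=3\xi^2-2\xi^3$, and let $\nu_m$ be its $m$-fold iterate. The map $\nu$ preserves $[0,1]$, is symmetric about $1/2$, and satisfies $0\le\nu'\le3/2$ there. It multiplies $|\xi-1/2|$ by at least $11/8$ as long as this distance is at most $1/4$. Also $3\nu(\xi)\le(3\xi)^2$. So for a suitable $m=L+O(\log(1/d))$, the value $\nu_m(\xi)$ is within $\eta$ of the nearer endpoint of $[0,1]$ whenever $|\xi-1/2|\ge d$.

*Shifted grids.* For $i=0,\dots,n$, let

$$\xi^i=x+\frac{ih}{n+1}\,e,\qquad d_i(x)=\min_k\operatorname{dist}(\xi^i_k/h,\mathbf Z).$$

For each coordinate $k$, at most one $i$ has $\operatorname{dist}(\xi^i_k/h,\mathbf Z)<2\gamma$. Hence some $i$ has $d_i(x)\ge2\gamma$.

*Local models.* Starting from $r_0=\xi^i_k$, compute

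$$b_j=\nu_m(r_{j-1}),\qquad r_j=2r_{j-1}-b_j,\qquad j=1,\dots,L,$$

where $m$ corresponds to $d=\gamma h/4$. All these values stay in $[0,1]$, because $\nu_m(r)\le r$ on $[0,1/2]$, and symmetrically on $[1/2,1]$.

Suppose that $d_i\ge\gamma/2$. Then the exact binary remainders stay at distance at least $\gamma h/2$ from $1/2$. By induction, $r_j$ has error at most $(2^j-1)\eta$, and $b_j$ is within $\eta$ of the $j$th binary digit of $\xi^i_k$.

The exact digits identify a grid cell. A Boolean circuit of polynomial size computes from them the coefficients of an affine map that is within $ch^2$ of $E$ on that cell, and whose derivative is within $ch$ of $E'$. A rounded Taylor polynomial at a corner will do. Write this circuit with NAND gates, replace each gate by $1-ab$, and feed it the numbers $b_j$. All values stay in $[0,1]$, and errors at most double at each gate. Forming the affine map from the output bits gives a polynomial map $\ell_i$. By (∗),

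$$\|\ell_i-E\|\le ch^2+B\eta,\qquad\|\ell_i'-E'\|\le ch+B\sqrt\eta\qquad\text{where }d_i\ge\gamma. \tag{9}$$

*Weights.* Approximate $\sin^2\pi\xi$ and its derivative to within $2^{-10L}$ by a rational polynomial, and then apply $q\mapsto4q(1-q)$ a total of $L$ times. On the range in use, the result $\omega(\xi)$ lies in $[0,1]$. It approximates $\sin^2(\pi\xi/h)$ and its derivative to within $h$.

Choose a rational $\omega_0$ within $h$ of $\sin^2(7\pi\gamma/4)$, and set

$$\kappa_i=\prod_{k=1}^n\nu_m\Bigl(\frac{1+\omega(\xi^i_k)-\omega_0}{2}\Bigr).$$

With a suitable $m=L+O(\log n)$, we have $\kappa_i\le\eta$ where $d_i\le3\gamma/2$, and $\kappa_i\ge1-n\eta$ where $d_i\ge2\gamma$. Define

$$\psi_i=\kappa_i\prod_{j<i}(1-\kappa_j)\quad(i<n),\qquad\psi_n=\prod_{j<n}(1-\kappa_j).$$

These weights are nonnegative, sum to one, and satisfy $\|\nabla\psi_i\|\le c(3/2)^L/h$. Moreover $\psi_i\le n\eta$ where $d_i\le3\gamma/2$. For $i=n$ this holds because some earlier index then has $d_j\ge2\gamma$. By (∗), both $\psi_i$ and $\nabla\psi_i$ are at most $B\sqrt\eta$ where $d_i\le\gamma$.

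Take $\tilde E=\sum_i\psi_i\ell_i$, so that $\tilde E-E=\sum_i\psi_i(\ell_i-E)$. Use (9) for the terms with $d_i\ge\gamma$, and the smallness of $\psi_i$ for the others. The errors in the value and in the derivative are then at most

$$c(3/4)^L+B\sqrt\eta .$$

This is less than $\theta$ for a polynomially large $L$. □

**Proposition 6.1** *Let $E$ encode an instance up to level $2\Gamma$. One can construct in polynomial time a quadratic map $Q$ that encodes it up to level $\Gamma$. Wherever $\|Q\|_\infty\le\Gamma$, the last variable $\xi$ of $Q$ satisfies $|\xi|\ge1$. If $E$ is the map of Proposition 5.1, then $Q$ has at most one zero with $\xi\ge0$.*

**Proof:** Put $\xi_0=K+\Gamma+1$, $R=2\xi_0$, and $\theta=1/(16K)$, and apply Lemma 6.1. Introduce a variable $w_i$ for each gate. The gate computes a polynomial $q_i(x,w_1,\dots,w_{i-1})$ of degree at most two. Let $\rho_i=w_i-q_i$ be its residual.

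The change of variables $(x,w)\leftrightarrow(x,\rho)$ is triangular and invertible. Write $\tilde E(x,\rho)$ for the vector $w_{\rm out}$ of output variables in the new coordinates.

As long as the gate values stay within 1 of their unperturbed values, each gate magnifies errors in values and first derivatives by a moderate factor. So there is a moderate integer $W$ such that the following hold whenever $\|x\|_\infty\le R$ and $\|\rho\|_\infty\le(\Gamma+1)/W$:

- $\tilde E(\cdot,\rho)$ and its derivative are within $2\theta$ of $E$ and $E'$;
- the gate values and their first derivatives in $(x,\rho)$ are moderate.

Run the program at $x_0$, rounding each gate to within $1/W$. This gives a rational vector $w^0$ whose residual satisfies $\|\rho^0\|_\infty\le1/W$. Define

$$Q_0(x,w,\xi)=\bigl(w_{\rm out},\ W\rho,\ \xi^2+\|x\|^2\bigr),\qquad Q=Q_0-Q_0(x_0,w^0,\xi_0)+e_1 .$$

Properties E1 and E2 are immediate.

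Suppose that $\|Q\|_\infty\le\Gamma$. The last component gives $\|x\|\le R$ and $|\xi|\le R$. The middle block gives $\|\rho\|_\infty\le(\Gamma+1)/W$. The first block is therefore within $4\theta$ of $E(x)$. So $\|E(x)\|_\infty\le2\Gamma$, whence $\|x\|\le K$ and

$$\xi^2\ge\xi_0^2-K^2-\Gamma\ge1 .$$

In the coordinates $(\rho,x,\xi)$, and with its rows reordered, the Jacobian of $Q$ is block triangular. Its diagonal blocks are $WI$, $\partial_x\tilde E$, and $2\xi$. Since $\|\partial_x\tilde E-E'\|\le1/(8K)$, the inverse is moderate. This proves E3.

If $\|Q\|\le1/(2K)$, then $\|E(x)\|\le1/K$. This proves E4.

At a zero of $Q$ we have $\rho=\rho^0$, and the value of $\tilde E(x,\rho^0)$ is prescribed. For the map of Proposition 5.1, $\|E(x)-E(x')\|\ge\|x-x'\|/K$. The difference $\tilde E(\cdot,\rho^0)-E$ is $1/(8K)$-Lipschitz on the cube. So $x$ and $w$ are determined, and $\xi$ is determined up to sign. □

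**Proof of Theorems 2.1 and 2.2:** Only the quadratic hardness claims remain. For Theorem 2.1, apply Proposition 6.1 to the map of Proposition 4.1 and use (2). For quadratic data, condition (1) and membership in $\mathcal L$ can be checked exactly in polynomial time. So the problem is a total search problem with no promise.

For Theorem 2.2, apply Proposition 6.1 to the map of Proposition 5.1, and intersect the box in (2) with $\{\xi\ge0\}$. Since $\xi\ge1$ on the level set, (R) still holds. Hence there is a zero, and by Proposition 6.1 there is only one. □

## 7 Nonlinear Programming

Consider the problem of minimizing $f(x)$ subject to $h(x)=0$ and $g(x)\ge0$, with $n$ variables, $m$ equalities, and $p$ inequalities. As in Ref. 1, let $L=f+y^Th-z^Tg$ and $v=(x,y,s,z)$. Let $S$ and $Z$ be the diagonal matrices of $s$ and $z$, and put

$$G(v)=\begin{pmatrix}\nabla_xL\\ h(x)\\ g(x)-s\end{pmatrix},\qquad F(v)=\begin{pmatrix}G(v)\\ ZSe\end{pmatrix},\qquad\phi=\|F\|^2 .$$

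Given $v_0$ with $(s_0,z_0)>0$, let $\tau_1=p\min(Z_0S_0e)/z_0^Ts_0$ and $\tau_2=z_0^Ts_0/\|G(v_0)\|$. Let $\Omega(t)$ be the set of $v$ with $(s,z)\ge0$ and

$$t\le\phi(v)\le\phi(v_0),\qquad\min(ZSe)\ge\frac{\tau_1z^Ts}{2p},\qquad z^Ts\ge\frac{\tau_2}{2}\|G(v)\| .$$

The iterates of the global algorithm of Ref. 1 lie in $\Omega(0)$. Its convergence theory assumes the following.

**A6.1:** On $\Omega(0)$ the data are $C^2$, $G'$ is Lipschitz, and the equality gradients are independent.

**A6.2:** The iterates $x_k$ are bounded.

**A6.3:** The matrix $\nabla_x^2L+\nabla g\,S^{-1}Z\,\nabla g^T$ is invertible at the points of $\Omega(0)$ with $s>0$.

**A6.4:** The gradients of the equalities, together with those of the inequalities whose slacks have lower limit zero, are eventually independent.

The local theory assumes A4.1–A4.5: existence of a solution with multipliers, Lipschitz Hessians, independence of the active gradients, second-order sufficiency, and strict complementarity.

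In Ref. 1 the global assumptions serve to bound $v$ and $F'(v)^{-1}$ along the iterates in $\Omega(t)$ (Lemmas 6.1 and 6.2 there). To obtain a computational problem, we require such bounds on the whole set and supply them as input. An instance of KKT consists of a program for $F$, a point $v_0$, a tolerance $\epsilon$, and integers $R\le K$, subject to the following promises.

**P1:** On $D=[-R,R]^{n+m}\times[0,R]^{2p}$, which contains $v_0$, the Jacobian $F'$ is bounded by $K$ and is $K$-Lipschitz. The numbers $\epsilon$, $\|G(v_0)\|$, and $\min(Z_0S_0e)$ are at least $1/K$, and $\|F(v_0)\|\le K$.

**P2:** On $\Omega(\epsilon^2/64)$ we have $\|v\|_\infty\le R-1$ and $\|F'(v)^{-1}\|\le K$.

The task is to find $v$ with $(s,z)\ge0$ and $\|F(v)\|\le\epsilon$.

**Theorem 7.1**

1. *KKT is complete for PLS ∩ PPADS. Hardness holds for problems with two variables and three constraints. It also holds for explicitly given quadratically constrained quadratic programs.*
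2. *With the further promise that $F$ is injective on $\Omega(\epsilon^2/64)$, KKT is complete for PromiseUEOPL. Hardness holds for problems obtained from a linear program over a simplex by a diffeomorphic change of variables.*

*All these hard instances have only inequality constraints and a strictly feasible starting point $x$. They satisfy A6.1–A6.4, and each of their KKT points is a global minimizer satisfying A4.1–A4.5.*

**Proof:** *Upper bounds.* We may assume that $K$ is a power of two, at least 8 and at least the dimension of $v$. Apply Proposition 3.1 to $F$ on $D$, with $K^5$ in place of $K$.

Let $v\in\Sigma$. Then $F(v)$ is within $2K^{-65}$ of $\lambda F(v_0)$, where $\lambda\|F(v_0)\|\ge\epsilon/4$ and so $\lambda\ge1/(4K^2)$. By P1, each product $z_is_i$ and the norm $\|G(v)\|$ are within ten percent of $\lambda$ times their initial values. Also $\|F(v)\|\ge\epsilon/8$. Hence $v\in\Omega(\epsilon^2/64)$.

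Furthermore $z_is_i\ge1/(8K^3)$ and $s_i,z_i\le K$, so $s_i,z_i\ge K^{-5}$. By P2, the set $\Sigma$ contains no breakdown point. Both upper bounds follow from Proposition 3.1.

*Construction.* Take a map $E$ on $\mathbf R^n$ from Proposition 4.1, 5.1, or 6.1 that encodes the given instance up to a level $\Gamma\ge36n^2$. This is possible in the quadratic case too, because $n$ grows only polynomially with $\log\Gamma$.

Put $\bar E=(E_1,E_1+E_2,\dots,E_1+E_n)$, so that $\bar E(x_0)=e$. After enlarging $K$, the inequality $\|\bar E(x)\|\le1/K$ yields an answer to SINK. Moreover, wherever $\|\bar E(x)\|_\infty\le18n^2$,

$$\|x\|\le K,\qquad\|\bar E'(x)^{-1}\|\le K,\qquad\Bigl\|\sum_ia_i\nabla^2\bar E_i(x)\Bigr\|\le K\|a\|\ \text{ for all }a. \tag{10}$$

Let $\delta=1/(100n^2K^4)$ and $u(x)=\delta\bar E(x/\delta)$. Our problem is

$$\begin{array}{ll}\textit{minimize}&e^Tu(x)\\ \textit{subject to}&u(x)\ge0\\ &15n^2\delta-e^Tu(x)\ge0 .\end{array} \tag{11}$$

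It is a quadratically constrained quadratic program when $E$ is quadratic. For this problem,

$$\nabla_xL=u'(x)^Ta,\qquad\text{where }a_i=1-z_i+z_{n+1}\quad(i\le n).$$

Start at the strictly feasible point $\delta x_0$, with

$$s=(\delta,\dots,\delta,15n^2\delta),\qquad z_{n+1}=\frac1{15n^2},\qquad z_i=1+z_{n+1}\quad(i\le n).$$

Then $\|G(v_0)\|=n\delta$, and $\|F(v_0)\|\le\omega$, where $\omega=3n\delta$.

*Verification of the hypotheses.* Let $\Lambda$ be the set of all $v$ with $(s,z)\ge0$ and $\phi(v)\le\phi(v_0)$. It contains $\Omega(0)$. Fix $v\in\Lambda$.

Every constraint function is at least $-\omega$, so $\|u\|_\infty\le15n^2\delta+n\omega=18n^2\delta$. Thus (10) applies at $x/\delta$, and $\|a\|\le K\omega\le1/2$. For $i\le n$ we obtain in turn

$$z_i\ge\tfrac12,\qquad s_i\le2\omega,\qquad u_i\le3\omega. \tag{12}$$

Consequently $s_{n+1}\ge15n^2\delta-3n\omega-\omega\ge\omega$. This gives $z_{n+1}\le1$ and $z_i\le5/2$. Hence $\|v\|_\infty\le3$ on $\Lambda$, and A6.1 and A6.2 hold. Only the first $n$ slacks can approach zero, and $u'$ is nonsingular. So A6.4 holds.

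By (10), $\|\nabla_x^2L\|\le K\|a\|/\delta\le3nK^2$. If $s>0$, then (12) gives

$$\nabla g\,S^{-1}Z\,\nabla g^T\succeq\frac1{4\omega}\,u'^Tu'\succeq\frac1{4\omega K^2}\,I\succeq8nK^2I .$$

So the matrix in A6.3 is at least $I$.

Eliminating the $s$ and $z$ components of the Newton system leaves exactly this matrix. Hence $F'(v)$ is nonsingular at every $v\in\Lambda$ with $s>0$, and its inverse is moderate whenever $S^{-1}$ is.

Take $\epsilon=\delta/(3nK)$. On $\Omega(\epsilon^2/64)$ we have

$$\epsilon^2/64\le\phi\le(1+4/\tau_2^2)(z^Ts)^2,\qquad 3s_i\ge z_is_i\ge\tau_1z^Ts/(2p).$$

So $S^{-1}$ is moderate there. Thus P1 and P2 hold with $R=4$ and a moderate constant.

Every KKT point lies in $\Lambda$. There (12) and complementarity give $u=0$, $z_{n+1}=0$, and $z_i=1$ for $i\le n$. Such a point is a global minimizer. It has $n$ active constraints, with independent gradients and positive multipliers, so second-order sufficiency holds vacuously. At least one such point exists, because $E$ has a zero. This proves A4.1–A4.5.

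*Decoding.* Suppose that $(s,z)\ge0$ and $\|F(v)\|\le\epsilon$. Then $v\in\Lambda$. For $i\le n$, the bound $z_i\ge1/2$ gives $s_i\le2\epsilon$ and $|u_i|\le3\epsilon$. Hence $\|\bar E(x/\delta)\|\le1/K$, and we recover an answer to SINK.

*Injectivity.* Let $E$ be the diffeomorphism of Proposition 5.1, and let $\Lambda^+$ be the part of $\Lambda$ where $(s,z)>0$. The map $F$ is a local homeomorphism from $\Lambda^+$ into the convex set of vectors of norm at most $\|F(v_0)\|$ whose last $p$ components are positive. It is proper: $\Lambda$ is compact, and positive lower bounds on the products $z_is_i$ keep $s$ and $z$ away from zero.

For small $\mu>0$, the equation $F(v)=(0,0,\mu e)$ says that $u(x)$, $s$, and $z$ form the central point with parameter $\mu$ of (11), viewed as a linear program in $u$. That point is unique, and $u$ is a bijection. So this value is taken once, and therefore every value is taken once. Since $\Omega(\epsilon^2/64)\subset\Lambda^+$, the proof is complete. □

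## 8 Concluding Remarks

The hypotheses under which Newton's method converges globally correspond to known complexity classes. A regular level set gives PLS ∩ PPADS, and Hadamard's condition gives PromiseUEOPL. The reason is visible in Section 3. The residual supplies a potential, nonsingularity makes the Newton path reversible, and injectivity leaves only one path.

For interior-point methods, the convergence theory of linear programming extends to the setting of Ref. 1, but its polynomial bound does not extend under P1 and P2 unless every problem in PLS ∩ PPADS is solvable in polynomial time. This holds whatever the merit function, steplength rule, or search direction. Conversely, the convergence theorem of Ref. 1 applies to the programs (11), so the algorithm of that paper can solve every problem in this class.

These are worst-case results. The hard instances have exponentially large constants, and so they do not conflict with the good behavior observed on well-scaled problems. The construction of Section 5 also needs a dimension that grows with the input. We do not know whether the problem under Hadamard's hypothesis remains complete in some fixed dimension.

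## References

1. EL-BAKRY, A. S., TAPIA, R. A., TSUCHIYA, T., and ZHANG, Y., *On the formulation and theory of the Newton interior-point method for nonlinear programming,* Journal of Optimization Theory and Applications, Vol. 89, pp. 507–541, 1996.

2. KOJIMA, M., MIZUNO, S., and YOSHISE, A., *A primal-dual interior point algorithm for linear programming,* Progress in Mathematical Programming, edited by N. Megiddo, Springer-Verlag, New York, 1989.

3. ORTEGA, J. M., and RHEINBOLDT, W. C., *Iterative Solution of Nonlinear Equations in Several Variables,* Academic Press, New York, 1970.

4. POLYAK, B., and TREMBA, A., *New versions of Newton method: step-size choice, convergence domain and under-determined equations,* Optimization Methods and Software, Vol. 35, pp. 1272–1303, 2020.

5. WÄCHTER, A., and BIEGLER, L. T., *Failure of global convergence for a class of interior point methods for nonlinear programming,* Mathematical Programming, Vol. 88, pp. 565–574, 2000.

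6. YUDIN, N., and GASNIKOV, A., *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems,* arXiv:2612.00355, 2026.

7. FEARNLEY, J., GOLDBERG, P. W., HOLLENDER, A., and SAVANI, R., *The complexity of gradient descent: CLS = PPAD ∩ PLS,* Journal of the ACM, Vol. 70, No. 1, 2023.

8. FEARNLEY, J., GOLDBERG, P. W., HOLLENDER, A., and SAVANI, R., *The complexity of computing KKT solutions of quadratic programs,* Proceedings of STOC, 2024; arXiv:2311.13738.

9. GÖÖS, M., HOLLENDER, A., JAIN, S., MAYSTRE, G., PIRES, W., ROBERE, R., and TAO, R., *Further collapses in TFNP,* SIAM Journal on Computing, Vol. 53, 2024.

10. GÖÖS, M., HOLLENDER, A., JAIN, S., MAYSTRE, G., PIRES, W., ROBERE, R., and TAO, R., *Separations in proof complexity and TFNP,* Journal of the ACM, Vol. 71, 2024.

11. FEARNLEY, J., GORDON, S., MEHTA, R., and SAVANI, R., *Unique end of potential line,* Journal of Computer and System Sciences, Vol. 114, pp. 1–35, 2020.

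12. BITANSKY, N., PANETH, O., and ROSEN, A., *On the cryptographic hardness of finding a Nash equilibrium,* Proceedings of FOCS, 2015.

13. HUBÁČEK, P., and YOGEV, E., *Hardness of continuous local search: query complexity and cryptographic lower bounds,* SIAM Journal on Computing, Vol. 49, pp. 1128–1172, 2020.

14. SMALE, S., *A convergent process of price adjustment and global Newton methods,* Journal of Mathematical Economics, Vol. 3, pp. 107–120, 1976.

15. EAVES, B. C., and SCARF, H., *The solution of systems of piecewise linear equations,* Mathematics of Operations Research, Vol. 1, pp. 1–27, 1976.

16. HIRSCH, M. D., PAPADIMITRIOU, C. H., and VAVASIS, S. A., *Exponential lower bounds for finding Brouwer fixed points,* Journal of Complexity, Vol. 5, pp. 379–416, 1989.

17. CHEN, X., and DENG, X., *On the complexity of 2D discrete fixed point problem,* Theoretical Computer Science, Vol. 410, pp. 4448–4456, 2009.

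18. BENNETT, C. H., *Time/space trade-offs for reversible computation,* SIAM Journal on Computing, Vol. 18, pp. 766–776, 1989.

19. CHEN, X., DENG, X., and TENG, S.-H., *Settling the complexity of computing two-player Nash equilibria,* Journal of the ACM, Vol. 56, No. 3, 2009.

20. GRÖTSCHEL, M., LOVÁSZ, L., and SCHRIJVER, A., *Geometric Algorithms and Combinatorial Optimization,* Springer-Verlag, Berlin, 1988.
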